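# Experimental Design for Semiparametric Bandits with Limited Movement

Claude

*Autonomous unpublished manuscript*

## Abstract

In a semiparametric bandit, the reward is linear in the action up to a bounded adversarial shift. Known designs neutralize the shift by redrawing the action in every round, and their information matrix is half the expected squared jump between consecutive actions. We ask how much movement is really needed. The answer depends on the lag $\tau$ with which the shift reacts to the learner.

For finitely many arms and any symmetric movement cost, we give a convex design problem whose value is the minimax estimation risk up to a logarithmic factor. When intermediate actions are available, $T$ rounds with total squared movement $Q$ are worth $\min\{T,\sqrt{TQ},\tau Q\}$ ordinary samples. One algorithm attains the resulting regret for all lags at once, up to logarithms. If squared movement is added to the regret, the minimax rate is $T^{3/5}$ for an oblivious shift and $T^{2/3}$ for an adaptive one, compared with $\sqrt T$ without a shift. The rate $T^{3/5}$ is also minimax for adversarial linear and convex bandits.

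## 1 Introduction

A semiparametric bandit (Greenewald et al., 2017; Krishnamurthy et al., 2018) responds to an action $a_t\in\mathbb R^d$ with the reward
$$r_t=a_t^\top\theta^\star+\nu_t+\eta_t ,$$
where $\nu_t$ is a bounded shift fixed before the action and $\eta_t$ is noise. For $K$ fixed arms, Kim, Kim and Oh (2025) obtained regret $\tilde O(\sqrt{dT\log K})$, together with PAC and best arm identification (BAI) guarantees. Measured in samples, the shift therefore costs almost nothing.

Their learner pays in another way. It samples independently from a design $\mathbf p$ with covariance $\Sigma_{\mathbf p}$, and the analysis rests on the identity
$$\Sigma_{\mathbf p}=\tfrac12\,\mathbb E\big[(X-X')(X-X')^\top\big],\qquad X,X'\sim\mathbf p\ \text{independent}. \tag{1}$$
The left side is the information gained in a round. The right side is half the squared jump from one action to the next. Without a shift there is no such link, since a G-optimal design can be played one arm at a time with few changes. The difference matters when the action is a dose or a price that should vary gradually. This suggests two questions.

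- *Must information be paid for with squared movement, as in (1)?*
- *What is the optimal design when movement is limited?*

We show that (1) gives the true exchange rate against a shift that reacts immediately. Against a slower shift, the learner does polynomially better by travelling gradually to secret destinations. We say that the shift has *lag* $\tau$ if $\nu_t$ depends only on rounds up to $t-\tau$. The table gives the rates for a budget $Q$ on $\sum_t\|a_t-a_{t-1}\|_2^2$, with $d,K$ fixed, $\log T\lesssim Q\le T$, and logarithms omitted. Its first row is the known benchmark.

| Shift | Effective sample size | Minimax regret plus squared movement |
|---|---|---|
| none | $T$ | $T^{1/2}$ |
| oblivious | $\sqrt{TQ}$ | $T^{3/5}$ |
| lag $\tau$ | $\min\{\sqrt{TQ},\tau Q\}$ | $T^{3/5}+T^{2/3}\tau^{-1/3}$ |
| adaptive ($\tau=1$) | $Q$ | $T^{2/3}$ |

### 1.1 Our Contributions

1. **Optimal design under movement constraints.** For every finite arm set and symmetric movement cost, a convex program over pairs of arms determines the large-sample minimax risk within a factor $O(\log^3 2\tau)$ (Theorem 1).

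2. **An information bound for lagged shifts.** We construct a bounded shift under which any learner receives information only from the increments of its path (Theorem 2).

3. **The minimax trade-off between regret and movement.** We give upper and lower bounds that match in $T,Q,\tau,d$ and $K$, up to logarithms in $d$ and $T$. They cover the costs $\|a_t-a_{t-1}\|_2^q$ with $1<q\le2$. The algorithm does not know $\tau$, and it also has PAC and BAI guarantees (Theorems 3, 4 and 6).

4. **A separation between oblivious and adaptive shifts.** When movement is priced, the two have different regret exponents, and no learner attains both (Corollary 5).

5. **Adversarial linear and convex bandits.** A reduction attains the oblivious exponent for arbitrary bounded convex losses. For squared movement, this improves the $T^{2/3}$ of mini-batching to the optimal $T^{3/5}$ (Theorem 7).

### 1.2 Related Work

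**Semiparametric Bandits.** Kim et al. (2025) introduced experimental design for this model. Kim (2026) obtained nearly instance-optimal BAI, and Zierahn et al. (2026) studied BAI for unstructured arms. These works allow free movement. We use the design and elimination scheme of Kim et al. We also use the random-sign comparison of two actions found in Greenewald et al. (2017) and Kirschner and Krause (2021).

**Switching and Movement Costs.** With a unit cost per switch, mini-batching gives regret $O(T^{2/3})$ (Arora et al., 2012). Dekel et al. (2014) proved this exponent optimal, and Gan (2026) determined the logarithmic factor. Koren et al. (2017) treated metric costs, for which the exponent on an interval is again $2/3$. Amir et al. (2022) studied switching costs with fixed gaps and drifting means.

The hard instance of Dekel et al. is a common shift generated by a multi-scale random walk. Our lower bounds adapt their construction. Bandit control admits $\sqrt T$ regret under strong convexity and smoothness (Cassel and Koren, 2020; Sun and Lu, 2024), assumptions that exclude linear rewards. To our knowledge, neither the exponent $3/5$ nor the dependence on the lag was previously known.

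**Designs over Time.** Coster and Cheng (1988) minimize the cost of level changes in the presence of a polynomial trend. Switchback designs (Bojinov et al., 2023) choose randomization times under carryover. Here the trend is an arbitrary bounded sequence that may react to the design.

### 1.3 Notations

Let $[n]=\{1,\dots,n\}$. The symbol $\lesssim$ hides absolute constants, and $\lesssim_q$ allows dependence on $q$. The notation $\tilde O,\tilde\Theta$ hides factors depending on $q$ and powers of $\log 2d$ and $\log 2T$. For a positive semidefinite matrix $M$, the inverse $M^{-1}$ is the pseudoinverse. We set $\|z\|_{M^{-1}}^2=z^\top M^{-1}z$ if $z$ is in the range of $M$, and $\infty$ otherwise. Total variation distance is denoted by $\mathrm{TV}$.

## 2 Preliminaries

### 2.1 Problem Setup: Lagged Shifts

Let $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$ with $K\ge2$. The action set $\mathcal A$ is $\mathcal X$ in Section 3 and its convex hull in Section 5. The learner starts at $x_1$, so we put $a_t=x_1$ for $t\le0$. In each round $t\in[T]$, it picks $a_t\in\mathcal A$ using past observations and private randomness, and then observes $r_t$.

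**Assumption 1.** We have $\|x_i\|_2\le1$, $\|\theta^\star\|_2\le1$ and $|\nu_t|\le1$. The noise variables are i.i.d., centered, 1-sub-Gaussian, and independent of the learner's randomness.

Our lower bounds hold for every such noise law, including zero noise.

**Lag.** For $\tau\in[T]$, a *lag-$\tau$ instance* consists of $\theta^\star$ and a rule that gives $\nu_t$ as a function of $(a_s,r_s)_{s\le t-\tau}$. Lag $1$ is the adaptive model of Kim et al. (2025). Lag $T$ means that the shift is oblivious.

**Regret.** Let $\operatorname{gap}(a)=\max_{x\in\mathcal X}(x-a)^\top\theta^\star$ and $\operatorname{Regret}(T)=\sum_{t\le T}\operatorname{gap}(a_t)$. If the best arm is unique, $\Delta_\star$ denotes the smallest gap among the other arms.

### 2.2 The Design for Free Movement

Write $\bar x_{\mathbf p}$ for the mean of a distribution $\mathbf p$ on arms. Given a finite set $\mathcal X'\subset\mathbb R^d$ and an anchor $x^\circ\in\mathcal X'$, the procedure `DEO` of Kim et al. (2025, Section 3.3) returns a distribution $\mathbf p$ on $\mathcal X'$ such that
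$$\|x-x^\circ\|_{\Sigma_{\mathbf p}^{-1}}\le2\sqrt d,\qquad \|x-\bar x_{\mathbf p}\|_{\Sigma_{\mathbf p}^{-1}}\le4\sqrt d\qquad\text{for all }x\in\mathcal X'. \tag{2}$$

## 3 Experimental Design under Movement Constraints

Let $\mathcal A=\mathcal X$. A move from $x$ to $x'$ costs $c(x,x')\in[0,\infty]$. We assume that $c$ is symmetric, that $c(x,x)=0$, and that moves of finite cost connect all arms. Costs in $\{0,\infty\}$ describe a learner confined to the edges of a graph.

Fix $\kappa>0$. A learner is *admissible* if $\mathbb E\sum_{t\le T}c(a_{t-1},a_t)\le\kappa T$ on every lag-$\tau$ instance. For a finite set of contrasts $\mathcal Z\subset S:=\operatorname{span}(\mathcal X-x_1)$, the minimax risk is
$$\mathfrak R_\tau(T)=\inf_{\text{admissible learners}}\ \sup_{\text{lag-}\tau\text{ instances}}\ \max_{z\in\mathcal Z}\ \mathbb E\big(z^\top(\hat\theta-\theta^\star)\big)^2 .$$
The infimum includes all adaptive sampling rules and all estimators.

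### 3.1 The Design Problem

A distribution on arms no longer specifies an experiment, because the order of play determines both cost and information. We therefore put weights on journeys between arms.

**Definition (Chord design).** A *chord* is a triple $e=(x,x',L_e)$ such that some walk of $L_e\ge1$ steps from $x$ to $x'$ has finite cost. Let $c_e$ be the least such cost, and let $u_e=x'-x$. A weight vector $w\ge0$ is *feasible* if it is supported on chords with $L_e\le\tau$ and
$$\sum_e w_eL_e\le1,\qquad \sum_e w_ec_e\le\kappa .$$
Set $M_w=\sum_ew_eu_eu_e^\top$ and
$$V_\tau=\inf_{w\text{ feasible}}\ \max_{z\in\mathcal Z}\|z\|^2_{M_w^{-1}} .$$

Deleting cycles from a walk increases neither its duration nor its cost. Thus only chords with $L_e<K$ are needed, and $V_\tau$ is the value of a convex program in at most $K^3$ variables.

### 3.2 Proposed Design and Performance Guarantees

A *trial* of the chord $e=(x,x',L_e)$ starts at $x$ with a fair sign $s$. If $s=1$, the learner follows a cheapest walk to $x'$ and back. If $s=-1$, it stays at $x$ for $2L_e$ rounds. It records $Y=2sr$, where $r$ is the reward in the $L_e$-th round of the trial. Given $w$, we perform $\lceil w_eT/4\rceil$ trials of each chord and regress $Y$ on $u_e$.

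**Theorem 1 (Optimality of chord designs).** *There is $T_0=T_0(\mathcal X,c,\kappa)$ such that, for all $T\ge T_0$, all $\tau\in[T]$ and all $\mathcal Z$,*
$$\frac{V_\tau}{T\log^3(2\tau)}\ \lesssim\ \mathfrak R_\tau(T)\ \lesssim\ \frac{V_\tau}{T}.$$
*The procedure above attains the upper bound. If $c$ takes values in $\{0,\infty\}$, then $\tau$ inside the logarithm can be replaced by the minimum of $\tau$ and the diameter of the graph.*

**Discussion of Theorem 1.** For adaptive shifts, the characterization is tight up to an absolute constant. Three cases illustrate it.

- If movement is free, one-step chords suffice and $V_\tau$ does not depend on $\tau$. The weights $p_ip_j$ give $M_w=2\Sigma_{\mathbf p}$ by (1).
- For standard basis features on a graph and $\tau=1$, the matrix $M_w$ is a weighted Laplacian. The variance of a comparison between two arms is governed by their effective resistance.
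- For the dose ladder $x_i=i/K$, with moves only between neighbors and $\mathcal Z=\{1\}$, we have $V_\tau=K^2/\min\{\tau,K-1\}$. The risk is of order $K^2/T$ for adaptive shifts and $K/T$, up to logarithms in $K$, for oblivious ones. Without a shift it is $O(1/T)$.

The proof is in Appendix A.

## 4 Analysis of the Information in an Action Path

All our lower bounds follow from one inequality, valid for either action set. Fix an integer $J\ge0$. The *level* $j(t)$ of a round $t\in[T]$ is the largest $j\le J$ such that $2^j$ divides $t$. Its *parent* is
$$\rho(t)=\begin{cases}t-2^{j(t)},&j(t)<J,\\ t-\tau,&j(t)=J.\end{cases}$$
These definitions give the following packing property.

> **(P)** For each $j<J$, the intervals $(\rho(t),t]$ with $j(t)=j$ are disjoint subsets of $[T]$ of length $2^j$. If $2^J\ge\tau$, the same holds at level $J$, with length $\tau$.

Given $\sigma_0,\dots,\sigma_J>0$ with $\sum_j\sigma_j\le1/2$, define
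$$G=\sum_{t=1}^T\sigma_{j(t)}^{-2}\,(a_t-a_{\rho(t)})(a_t-a_{\rho(t)})^\top .$$

**Theorem 2 (Information bound).** *For each $\theta$ with $\|\theta\|_2\le1/2$, there is a random lag-$\tau$ instance with parameter $\theta$ such that the following holds. For any learner, let $P_\theta$ be the joint law of its randomness, actions and rewards. Whenever $\|\theta\|_2,\|\theta+h\|_2\le1/2$,*
$$\mathrm{TV}(P_\theta,P_{\theta+h})^2\le\pi^2\,h^\top\mathbb E_\theta[G]\,h .$$
*The instance for $\theta=0$ is oblivious.*

**Discussion of Theorem 2.** With $\tau=1$ and $J=0$, the matrix $G$ is a multiple of the sum of squared jumps. Hence no sampling rule improves on (1) by more than a constant against an adaptive shift. For larger lags, $G$ includes increments over longer intervals. These can be large even when every single step is small. The proof is in Appendix B.

## 5 Main Algorithm with Low Regret and Low Movement

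Now let $\mathcal A=\operatorname{conv}\mathcal X$. Fix $q\in(1,2]$ and define
$$\operatorname{Move}(T)=\sum_{t=1}^T\|a_t-a_{t-1}\|_2^q .$$
For a budget $Q>0$, the *effective sample size* is
$$N_\tau(T,Q)=\min\big\{T,\ \ T^{1-1/q}Q^{1/q},\ \ \tau^{q-1}Q\big\}.$$

### 5.1 Proposed Algorithm

The algorithm replaces each jump of the free-movement design by a straight ramp. Later phases need more samples, so they use slower ramps. Put $\Lambda=\lceil\log_2(2T)\rceil$, $D=d\log(2K\Lambda/\delta)$ and $n_0=\lceil C_0D\rceil$, where $C_0$ is a sufficiently large absolute constant.

> **Algorithm 1 (`SBR`: Semiparametric Bandits with Ramps)**
>
> **Input:** $\mathcal X,T,Q$ and $\delta\in(0,1]$. Set $\mathcal X_1=\mathcal X$.
>
> For $\ell=1,2,\dots$, until $T$ rounds have been played:
>
> 1. Set $\varepsilon_\ell=2^{-\ell}$ and $n_\ell=4^\ell n_0$. Let $L_\ell$ be the least positive integer with $4n_\ell L_\ell^{1-q}\le Q/\Lambda$.
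> 2. Compute $\mathbf p$ by applying `DEO` to $\mathcal X_\ell$. If one arm remains, use the point mass on it.
> 3. For $k=1,\dots,n_\ell$, draw $X_k\sim\mathbf p$ and move to it in $L_\ell$ equal steps. Record the reward $R_k$ on arrival.
> 4. Set $\hat\theta_\ell=\Sigma_{\mathbf p}^{-1}\,n_\ell^{-1}\sum_k(X_k-\bar x_{\mathbf p})R_k$.
> 5. Set $\mathcal X_{\ell+1}=\{x\in\mathcal X_\ell:\max_{x'\in\mathcal X_\ell}(x'-x)^\top\hat\theta_\ell\le\varepsilon_\ell\}$.

Step 4 inverts the population covariance, as is customary in adversarial linear bandits (Bubeck et al., 2012). This avoids the additive $d^{3/2}$ term in the bounds of Kim et al. (2025).

### 5.2 Regret Analysis

**Theorem 3 (Regret of `SBR`).** *Algorithm 1 always satisfies $\operatorname{Move}(T)\le Q$. For every $\tau\in[T]$ and every lag-$\tau$ instance, with probability at least $1-\delta$,*
$$\operatorname{Regret}(T)\lesssim T\sqrt{\frac{D}{N_\tau(T,Q/\Lambda)}} .$$

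**Discussion of Theorem 3.** For $q=2$ and $\delta=1/T$, the expected regret is
$$\tilde O\left(\sqrt{d\log K}\left(\sqrt T+\frac{T^{3/4}}{Q^{1/4}}+\frac{T}{\sqrt{\tau Q}}\right)\right).$$
The lag is not an input. Once the ramps become longer than the lag, the adversary can bias the estimates arbitrarily. By then, every surviving arm already meets the accuracy in the theorem.

**Theorem 4 (Lower bound).** *Let $d=km$ and $K=(2k)^m$ for positive integers $k,m$. There is a set of $K$ arms with the following property. For all $T,Q,\tau$, there is a prior on lag-$\tau$ instances under which every learner with $\mathbb E\operatorname{Move}(T)\le Q$, and every final recommendation $\hat a\in\mathcal A$, satisfy*
$$\mathbb E\operatorname{gap}(\hat a)\ \gtrsim_q\ \min\left\{1,\sqrt{\frac{dm}{N_\tau(T,Q)}}\right\}.$$
*The same bound holds for $\mathbb E\operatorname{Regret}(T)/T$. When $m=1$, it suffices instead that the learner meet the budget in expectation on every oblivious instance.*

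**Discussion of Theorem 4.** Here $K$ ranges from $2d$ to $2^d$, and $dm\ge d\log K/\log(2d)$. Thus Theorem 3 is tight up to logarithms in $d$ and $T$. The lower bound itself loses no logarithm in $T$.

**Corollary 5 (Priced movement).** *Let $\lambda>0$ and $\Gamma=d\log K$.*

*(a) On the arm sets of Theorem 4, the minimax value of $\mathbb E[\operatorname{Regret}(T)+\lambda\operatorname{Move}(T)]$ over lag-$\tau$ instances is*
$$\tilde\Theta\left(\min\left\{T,\ \sqrt{\Gamma T}+\big(\lambda\Gamma^qT^{q+1}\big)^{\frac1{2q+1}}+\Big(\frac{\lambda\Gamma T^2}{\tau^{q-1}}\Big)^{\frac13}\right\}\right).$$
*The upper bound holds for every arm set.*

*(b) Let $\mathcal A=[-1,1]$ and $R\ge1$. If $\mathbb E[\operatorname{Regret}(T)+\operatorname{Move}(T)]\le R$ on every oblivious instance, then $\mathbb E\operatorname{Regret}(T)\gtrsim_q T/\sqrt R$ on some adaptive instance.*

**Discussion of Corollary 5.** For each $q\in(1,2]$, the oblivious exponent $(q+1)/(2q+1)$ is strictly below the adaptive exponent $2/3$. For $q=2$, a lag of $T^{1/5}$ already gives the oblivious rate. By part (b), a learner with cost $T^{3/5}$ against oblivious shifts suffers $T^{7/10}$ against adaptive ones. Algorithm 1 with $Q=T^{3/5}$ attains this pair up to logarithms.

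### 5.3 PAC and BAI Properties

**Theorem 6 (PAC and BAI properties of `SBR`).** *There is an absolute constant $C$ such that, on every lag-$\tau$ instance, the following hold with probability at least $1-\delta$.*

***(PAC)*** *For all $t\le T$, we have $\operatorname{gap}(a_t)\le C\sqrt{D/N_\tau(t,Q/\Lambda)}$.*

***(BAI)*** *If the best arm is unique, it is the only active arm in every round where this bound is below $\Delta_\star$.*

**Discussion of Theorem 6.** Take $q=2$ and $n=d\log K/\varepsilon^2$ for small $\varepsilon$. By Theorems 4 and 6, accuracy $\varepsilon$ is attainable in the worst case exactly when, up to logarithms,
$$T\gtrsim n,\qquad TQ\gtrsim n^2,\qquad \tau Q\gtrsim n .$$
Doubling the duration halves the required movement, until the movement reaches $n/\tau$. Against an adaptive shift, extra time saves no movement. The proofs of Theorems 3, 4 and 6 and of Corollary 5 are in Appendix C.

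### 5.4 Application to Adversarial Linear and Convex Bandits

Let $\mathcal F$ be a class of convex functions $\mathcal A\to[0,1]$ that is closed under multiplication by scalars in $[0,1]$. An oblivious adversary fixes $f_1,\dots,f_T\in\mathcal F$, and the learner observes only $f_t(a_t)$. In this subsection, regret means $\sum_tf_t(a_t)-\inf_a\sum_tf_t(a)$.

**Theorem 7 (Reduction by random ramps).** *Suppose that, for some $B\ge1$ and every $n\le T$, the $n$-round problem with free movement admits expected regret at most $\sqrt{Bn}$. Then for every $\lambda>0$ there is a learner with*
$$\mathbb E[\operatorname{Regret}(T)+\lambda\operatorname{Move}(T)]\lesssim\sqrt{BT}+\big(\lambda B^qT^{q+1}\big)^{\frac1{2q+1}} .$$

**Discussion of Theorem 7.** For affine losses, the hypothesis holds with $B\lesssim d\log K$, by applying Bubeck et al. (2012) to the vectors $(1,x_i)$. For all convex losses it holds with $B\lesssim d^5\log^2(2dT)$, by Lattimore (2020, Theorem 1) after an affine change of coordinates.

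Conversely, take $\tau=T$ and zero noise in Theorem 4. The functions $f_t(a)=(2-a^\top\theta^\star-\nu_t)/4$ are oblivious affine losses in $[0,1]$. On those arm sets, with $q=2$, $\lambda=1$ and fixed dimension, the minimax cost is therefore $\Theta(T^{3/5})$ for affine losses and $\tilde\Theta(T^{3/5})$ for convex losses. A common shift alone already forces the exponent of the fully adversarial problem. The proof is in Appendix D.

## 6 High-level Proof Sketch

For the semiparametric upper bounds, consider a journey lasting $L\le\tau$ rounds. The shift on arrival cannot depend on the destination, so the journey yields one unbiased observation. With $q=2$, it uses $L$ rounds and $O(1/L)$ movement. This gives about $\min\{T/L,LQ\}$ observations, and optimizing over $1\le L\le\tau$ gives $N_\tau(T,Q)$.

For the lower bounds, the shift in round $t$ equals the shift in round $\rho(t)$ plus fresh bounded noise. Each reward then reveals only a noisy version of $(a_t-a_{\rho(t)})^\top\theta^\star$. This is the dyadic walk of Dekel et al. (2014), with two changes. At the top level, the shift cancels the reward of the last action it has seen, which produces the dependence on $\tau$. Below that level, the amplitudes decay summably, which removes the logarithms when $q>1$. By (P), the increments at each level form a feasible chord design.

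For adversarial losses, the rounds spent in transit must also be accounted for. We randomize the position and speed of each ramp. Whenever a destination can influence a round, there is then a comparable probability that the learner stands exactly at that destination.

## 7 Conclusion

Against an adaptive shift, information costs squared movement at the rate given by the covariance identity. A lag lets the learner exchange time for movement, and chord designs describe that exchange for general costs. We have not determined the exact logarithmic factors in Theorems 1 and 3. Theorem 1 concerns estimation, and a corresponding regret characterization for every movement graph is not addressed here.

# Appendix

## A Proof of Theorem 1

We may assume that $\mathcal Z$ contains a nonzero vector. Give every one-step chord the same small positive weight. This defines a design $w^0$ that is feasible for all $\tau$. By connectivity, $M_{w^0}$ is positive definite on $S$. Let $\mu>0$ be its least eigenvalue there.

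**Step 1: Upper Bound.** Average a nearly optimal design with $w^0$. This gives a feasible $w$, supported on chords with $L_e<K$, such that $M_w$ has range $S$ and $\max_z\|z\|^2_{M_w^{-1}}\le3V_\tau$.

Visit the chords in a fixed order and perform $n_e=\lceil w_eT/4\rceil$ trials of each. Let $c_{\max}$ be the largest finite move cost. Including travel between chords, the schedule takes at most $T/2+O(K^4)$ rounds and costs at most $\kappa T/2+O(K^4c_{\max})$. It is therefore admissible for large $T$. The learner stays put afterwards.

Suppose a trial starts after round $t_0$. Since $L_e\le\tau$, the shift $\nu_{t_0+L_e}$ is determined before the sign is drawn. Conditionally on the past, therefore,
$$\mathbb EY=u_e^\top\theta^\star,\qquad \mathbb EY^2\le4(2^2+1)=20 .$$
Let $A=\sum_en_eu_eu_e^\top\succeq TM_w/4$ and $\hat\theta=A^{-1}\sum_{\text{trials}}u_eY$. For $z\in S$, the error $z^\top(\hat\theta-\theta^\star)$ is a sum of martingale differences with deterministic coefficients $z^\top A^{-1}u_e$. Its second moment is at most $20\|z\|^2_{A^{-1}}$, which is at most $240V_\tau/T$ for $z\in\mathcal Z$.

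**Step 2: Every Learner Induces a Design.** Apply Theorem 2 with $J=\lceil\log_2\tau\rceil$ and $\sigma_j=1/(2(J+1))$. An admissible learner meets its budget under $P_0$, which is a mixture of lag-$\tau$ instances.

Each round $t$ defines the chord $(a_{\rho(t)},a_t,t-\rho(t))$. Its duration is at most $\tau$, and its cost is at most what the learner paid during $(\rho(t),t]$. Let $w_e$ be the expected number of rounds that define $e$ under $P_0$, divided by $(J+1)T$. By (P), $w$ is feasible. Put $M=M_{(w+w^0)/2}$. Then
$$\mathbb E_0G=4(J+1)^3TM_w\preceq8(J+1)^3TM .$$

**Step 3: Two Hypotheses.** Since $(w+w^0)/2$ is feasible, some nonzero $z\in\mathcal Z$ has $\|z\|^2_{M^{-1}}\ge V_\tau$. Set
$$h=\gamma\,\frac{M^{-1}z}{\|z\|_{M^{-1}}},\qquad \gamma^2=\frac1{32\pi^2(J+1)^3T}.$$
Then $h^\top Mh=\gamma^2$, so $\|h\|_2^2\le2\gamma^2/\mu\le1/4$ for large $T$. Theorem 2 gives $\mathrm{TV}(P_0,P_h)\le1/2$, while $z^\top h\ge\gamma\sqrt{V_\tau}$. Under one of the two laws, the estimation error at $z$ is at least $z^\top h/2$ with probability at least $1/4$. Hence $\mathfrak R_\tau(T)\ge\gamma^2V_\tau/16$.

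**Step 4: Graph Constraints.** Suppose $c\in\{0,\infty\}$ and the graph has diameter $L_0<\tau$. Take $J=\lceil\log_2L_0\rceil$ instead. To each round of level $J$, assign the zero-cost chord $(a_{\rho(t)},a_t,L_0)$. There are at most $T/2^J$ such rounds, so their durations sum to at most $T$. The resulting $w$ is again feasible, and the rest of Steps 2 and 3 is unchanged. ∎

## B Proof of Theorem 2

For laws with densities $p,p'$, let $\mathsf D(P,P')=\int(p-p')^2/(p+p')$. Cauchy–Schwarz and the inequality $(\sqrt p+\sqrt{p'})^2\le2(p+p')$ give
$$2\,\mathrm{TV}(P,P')^2\le\mathsf D(P,P')\le2\int\big(\sqrt p-\sqrt{p'}\big)^2 . \tag{3}$$
The next lemma is a form of the approximate chain rule for Hellinger distance (see Jayram, 2009). We include a short proof.

**Lemma 8.** *Let $P,P'$ be laws of a sequence $(Y_1,\dots,Y_n)$, and let $f_t,f_t'$ be the conditional densities of $Y_t$ given the past. Then $\mathsf D(P,P')\le4\,\mathbb E_P\sum_t\mathsf D(f_t,f'_t)$.*

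*Proof.* Let $p_t,p_t'$ be the densities of the first $t$ coordinates, and let $W_t=p_t/(p_t+p'_t)$. Then $W_0=1/2$. Expanding $(p-p')^2=(2p-(p+p'))^2$ shows that $\mathbb E_PW_n=1/2+\mathsf D(P,P')/4$.

Condition on the past. Write $w=W_{t-1}$, which is positive $P$-almost surely, and $g=wf_t+(1-w)f'_t$. Then $W_t=wf_t/g$. If $w=1$, the increment is zero. Otherwise,
$$\mathbb E_P[W_t\mid\text{past}]-w=w\int\frac{(f_t-g)^2}{g}=w(1-w)^2\int\frac{(f_t-f_t')^2}{g}\le\mathsf D(f_t,f'_t),$$
because $g\ge w(1-w)(f_t+f'_t)$. Summing over $t$ proves the claim. ∎

**Step 1: The Shift.** Let $\xi_1,\dots,\xi_T$ be independent with density $\psi^2$, where $\psi(u)=\cos(\pi u/2)\mathbf 1\{|u|\le1\}$. This is the classical density of least Fisher information on an interval, also used for shifts by Zierahn et al. (2026). Put $\nu_0=-x_1^\top\theta$ and
$$\nu_t=\begin{cases}\nu_{\rho(t)}+\sigma_{j(t)}\xi_t,&j(t)<J,\\ -a_{t-\tau}^\top\theta+\sigma_J\xi_t,&j(t)=J.\end{cases}$$
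When the recursion is unrolled, levels strictly increase until it reaches level $J$ or time $0$. Hence $|\nu_t|\le\|\theta\|_2+\sum_j\sigma_j\le1$. For fixed $\xi$, the shift $\nu_t$ depends only on actions up to round $t-\tau$. It depends on no action when $\theta=0$.

**Step 2: Conditional Laws.** Let $y_t=r_t-\eta_t$, $y_0=0$ and $u_t=a_t-a_{\rho(t)}$. Then
$$y_t=\begin{cases}y_{\rho(t)}+u_t^\top\theta+\sigma_{j(t)}\xi_t,&j(t)<J,\\ u_t^\top\theta+\sigma_J\xi_t,&j(t)=J.\end{cases}$$
Form a sequence whose first coordinate consists of the learner's randomness and all the noise variables, followed by $y_1,\dots,y_T$. This sequence determines all actions and rewards. Its first coordinate has the same law for every $\theta$, and $u_t$ is a function of the coordinates preceding $y_t$.

Replacing $\theta$ by $\theta+h$ thus translates the conditional law of $y_t/\sigma_{j(t)}$ by $v=u_t^\top h/\sigma_{j(t)}$. Since $\psi$ is absolutely continuous,
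$$\int\big(\psi(u)-\psi(u-v)\big)^2du\le v^2\int(\psi')^2=\frac{\pi^2v^2}4 .$$
By (3), the conditional divergence is at most $\pi^2v^2/2$. Lemma 8 bounds the divergence of the whole sequence by $2\pi^2h^\top\mathbb E_\theta[G]h$. The first inequality in (3) and data processing finish the proof. ∎

## C Proofs for Sections 5.2 and 5.3

### C.1 Proof of Theorems 3 and 6

Write $Q'=Q/\Lambda$ and $\mathcal X_0=\mathcal X$.

**Step 1: Movement.** A ramp of $L$ steps costs at most $L(2/L)^q\le4L^{1-q}$. Each phase therefore costs at most $Q'$. A completed phase $\ell$ lasts at least $4^\ell$ rounds, so at most $\Lambda$ phases begin. Hence $\operatorname{Move}(T)\le Q$.

**Step 2: Estimation.** The sequence $L_\ell$ is deterministic, nondecreasing and unbounded. Let $\ell^\star$ be the first index with $L_{\ell^\star}>\tau$.

Consider a phase $\ell<\ell^\star$ that ends by round $T$, and condition on the history at its start. Fix $x\in\mathcal X_\ell$, and let $z=x-x^\circ$, where $x^\circ$ is the anchor. Put $b_k=z^\top\Sigma_{\mathbf p}^{-1}(X_k-\bar x_{\mathbf p})$. By (2), $z$ lies in the range of $\Sigma_{\mathbf p}$, and
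$$\mathbb Eb_k=0,\qquad \mathbb Eb_k^2\le4d,\qquad |b_k|\le8d .$$
Since $L_\ell\le\tau$, the shift in $R_k$ is determined before $X_k$ is drawn. Conditionally on the history before that draw,
$$\mathbb E[b_kR_k]=z^\top\Sigma_{\mathbf p}^{-1}\Sigma_{\mathbf p}\theta^\star=z^\top\theta^\star .$$
For every integer $j\ge2$, we also have
$$\mathbb E|b_kR_k|^j\le4d\,(8d)^{j-2}\,\mathbb E(2+|\eta_1|)^j\lesssim j!\,d\,(8d)^{j-2}.$$
The centered variables thus satisfy Bernstein's moment condition with variance and scale parameters $O(d)$. The martingale Bernstein inequality gives
$$\mathbb P\big(|z^\top(\hat\theta_\ell-\theta^\star)|>\varepsilon_\ell/2\big)\le2\exp(-c_1n_\ell\varepsilon_\ell^2/d)\le\frac{\delta}{K\Lambda},$$
where $c_1>0$ is absolute and $C_0\ge1/c_1$. By a union bound, with probability at least $1-\delta$ none of these deviations occurs. We work on that event.

**Step 3: Elimination.** In each completed phase $\ell<\ell^\star$, all differences between active arms are estimated within $\varepsilon_\ell$. By induction, the optimal arms survive, and every arm in $\mathcal X_{\ell+1}$ has gap at most $2\varepsilon_\ell$. In later phases, the active sets remain nonempty and nested.

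Let round $t$ belong to phase $\ell$. Then $a_t\in\operatorname{conv}\mathcal X_{\ell-1}$, including on the first ramp of the phase. With $i=\min\{\ell-2,\ell^\star-1\}$, every arm of $\mathcal X_{\ell-1}$ has gap at most $2\cdot2^{-i}$. For $i\le0$ this holds because all gaps are at most $2$. Since $\varepsilon_\ell^2=n_0/n_\ell$,
$$\operatorname{gap}(a_t)\le\max_{x\in\mathcal X_{\ell-1}}\operatorname{gap}(x)\le8\sqrt{\frac{n_0}{\min\{n_\ell,n_{\ell^\star}\}}} . \tag{4}$$

**Step 4: Counting Samples.** The minimality of $L_{\ell^\star}$ gives $n_{\ell^\star}>\tau^{q-1}Q'/4$. Phase lengths grow by a factor of at least $4$, so
$$t\le\tfrac43n_\ell L_\ell\le\tfrac83\,n_\ell\max\big\{1,(4n_\ell/Q')^{1/(q-1)}\big\}.$$
Hence $n_\ell\ge3t/8$ or $n_\ell^q\ge(3t/8)^{q-1}Q'/4$. Together these bounds give $\min\{n_\ell,n_{\ell^\star}\}\gtrsim N_\tau(t,Q')$.

Substituting in (4) proves both parts of Theorem 6. The function $N_\tau(t,Q')^{-1/2}$ is a maximum of three multiples of powers $t^{-\alpha}$ with $0\le\alpha\le1/2$. Summing over $t\le T$ proves Theorem 3. ∎

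### C.2 Proof of Theorem 4

Write $N=N_\tau(T,Q)$.

**Step 1: Bounding the Total Information.** Take $\sigma_j=1/(4(J-j+1)^2)$, so that $\sum_j\sigma_j\le\pi^2/24<1/2$. We claim that some $J$, depending only on $T,Q,\tau,q$, gives
$$\mathbb E\operatorname{tr}G\le C_qN\quad\text{whenever}\quad\mathbb E\operatorname{Move}(T)\le Q. \tag{5}$$
The action set has diameter at most $2$. By Hölder's inequality,
$$\|a_t-a_{t-L}\|_2^2\le2\|a_t-a_{t-L}\|_2^q\le2L^{q-1}\sum_{s=t-L+1}^t\|a_s-a_{s-1}\|_2^q .$$
By (P), the levels below $J$ contribute at most
$$32\,Q\sum_{j<J}(J-j+1)^4\,2^{j(q-1)}\lesssim_q2^{J(q-1)}Q$$
to $\mathbb E\operatorname{tr}G$. Here we used $q>1$. Level $J$ contributes at most $64T/2^J$. If $2^J\ge\tau$, it also contributes at most $32\tau^{q-1}Q$. We choose $J$ according to the term that attains $N$.

- If $N=T$, take $J=0$, so that there are no lower levels.
- If $N=\tau^{q-1}Q$, take $2^J\in[\tau,2\tau)$.
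- Otherwise, $L=(T/Q)^{1/q}\ge1$ and $N=T/L=L^{q-1}Q$. Take $2^J\in[L,2L)$.

In each case (5) follows.

**Step 2: The Prior.** Identify $\mathbb R^d$ with $(\mathbb R^k)^m$, and let
$$\mathcal X=m^{-1/2}\{\pm e_1,\dots,\pm e_k\}^m .$$
Draw $\omega=(\omega^1,\dots,\omega^m)$ with independent blocks. Each block is $0$ with probability $1/2$ and is otherwise uniform on $\{\pm e_1,\dots,\pm e_k\}$. For $\varepsilon\le1/2$, use the instance of Theorem 2 with $\theta=\varepsilon m^{-1/2}\omega$.

Write $\hat a=m^{-1/2}(v^1,\dots,v^m)$, where $\|v^b\|_1\le1$. Then
$$\operatorname{gap}(\hat a)=\frac\varepsilon m\sum_{b:\,\omega^b\ne0}\big(1-\langle v^b,\omega^b\rangle\big).$$

**Step 3: Change of Measure.** Suppose $\omega^b=\pm e_i$, and let $\omega'$ be $\omega$ with block $b$ set to zero. Let $G_{bi}$ be the diagonal entry of $G$ for coordinate $i$ of block $b$. Since $|\langle v^b,\omega^b\rangle|\le1$, Theorem 2 gives
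$$\mathbb E_\omega\langle v^b,\omega^b\rangle\le\mathbb E_{\omega'}\langle v^b,\omega^b\rangle+2\pi\varepsilon\sqrt{\mathbb E_{\omega'}[G_{bi}]/m}.$$
The first term on the right vanishes when averaged over the sign of $\omega^b$. Under the prior, $\mathbb E[G_{bi}\mid\omega^b=0]\le2\,\mathbb EG_{bi}$. Averaging over the other blocks and over $b,i$, Jensen's inequality yields
$$\mathbb E\operatorname{gap}(\hat a)\ge\frac\varepsilon2\left(1-2\pi\varepsilon\sqrt{\frac{2\,\mathbb E\operatorname{tr}G}{md}}\right).$$
Choose $\varepsilon=\min\{1/2,\ (4\pi)^{-1}\sqrt{md/(2C_qN)}\}$. By (5), the expected gap is at least $\varepsilon/4$. Taking $\hat a=T^{-1}\sum_ta_t$ gives the regret bound.

If $m=1$, then always $\omega'=0$, so the argument needs (5) only under $P_0$. That law is a mixture of oblivious instances, which proves the last assertion. ∎

### C.3 Proof of Corollary 5

(a) The function $R\mapsto T\sqrt{\Gamma/N_\tau(T,R/\lambda)}$ is the maximum of three nonincreasing functions. Their fixed points are
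$$R_1=\sqrt{\Gamma T},\qquad R_2=(\lambda\Gamma^qT^{q+1})^{1/(2q+1)},\qquad R_3=(\lambda\Gamma T^2/\tau^{q-1})^{1/3}.$$
Its own fixed point is therefore $R^\star=\max_iR_i$.

For the upper bound, apply Theorem 3 with $Q=R^\star/\lambda$ and $\delta=1/T$. Alternatively, never moving costs at most $2T$.

For the lower bound, define $R^\star$ with $dm$ in place of $\Gamma$, and put $R=\min\{T,R^\star\}$. Use the prior of Theorem 4 with $Q=R/\lambda$. Either $\lambda\,\mathbb E\operatorname{Move}(T)>R$, or the theorem gives $\mathbb E\operatorname{Regret}(T)\gtrsim_qR$.

(b) Regret is nonnegative, so the expected movement is at most $R$ on every oblivious instance. Apply the last assertion of Theorem 4 with $k=m=\tau=1$ and $Q=R$, noting that $N_1(T,R)\le R$. ∎

## D Proof of Theorem 7

Fix $L\in[T]$ and $n=\lceil T/L\rceil$. Set $f_t=0$ for $t>T$, and let $W_b=\{(b-1)L+1,\dots,bL\}$.

**Step 1: Random Ramps.** Draw $U_1,\dots,U_{n+1}$ independently with density $6u(1-u)$ on $(0,1)$. Let $\phi_b:[0,1]\to[0,1]$ rise linearly from $0$ to $1$ on the interval of length $U_b(1-U_b)$ centered at $U_b$, and be constant on either side.

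Put $A_0=a_0$. Given destinations $A_1,\dots,A_n$, chosen in Step 2, play
$$a_t=(1-\phi_b(s))A_{b-1}+\phi_b(s)A_b,\qquad t\in W_b,\quad s=t/L-(b-1).$$
Let $\beta_b(t)$ be the coefficient of $A_b$ in round $t$. It vanishes outside $W_b\cup W_{b+1}$ and depends only on $(U_b,U_{b+1})$. We claim that, for $b\ge1$,
$$\mathbb E\beta_b(t)\le9\,\mathbb P(\beta_b(t)=1). \tag{6}$$

To see this, let $F$ be the distribution function of $U_b$. On $[0,1]$ we have $F(u)=3u^2-2u^3$, so $F(u)/u^2$ is nonincreasing on $(0,\infty)$. The half-width of the ramp is at most $U_b/2$. Thus $\phi_b(s)>0$ implies $U_b<2s$, while $U_b\le2s/3$ implies $\phi_b(s)=1$. Since $F(2s)\le9F(2s/3)$, inequality (6) holds on $W_b$. The symmetry $u\mapsto1-u$ gives it on $W_{b+1}$.

**Step 2: Feedback.** Let $\gamma_b(t)=\mathbb E\beta_b(t)/(9\,\mathbb P(\beta_b(t)=1))$, with $0/0=0$. By (6), it lies in $[0,1]$. Independently draw $S_b$ uniformly from $W_b\cup W_{b+1}$, and define
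$$g_b=\gamma_b(S_b)\,\mathbf 1\{\beta_b(S_b)=1\}\,f_{S_b}\in\mathcal F .$$
If the indicator equals one and $S_b\le T$, then $a_{S_b}=A_b$. In all other cases $g_b=0$. The learner therefore knows $g_b(A_b)$ by the end of $W_{b+1}$, before $A_{b+2}$ is needed.

Run two independent copies of the assumed algorithm, one for odd $b$ and one for even $b$. This is the usual interleaving for delayed feedback (Weinberger and Ordentlich, 2002). The appropriate copy chooses $A_b$ and receives $g_b(A_b)$.

Conditionally on all $U_b$ and $S_b$, each copy faces a fixed sequence in $\mathcal F$. Padding these sequences with zeros to length $n$, we obtain for every $a\in\mathcal A$
$$\mathbb E\sum_{b=1}^n\big(g_b(A_b)-g_b(a)\big)\le2\sqrt{Bn}. \tag{7}$$

**Step 3: Regret.** Let $F_b=\sum_t\mathbb E[\beta_b(t)]f_t$. Then $\sum_{b=0}^nF_b=\sum_tf_t$, and $\mathbb Eg_b(a)=F_b(a)/(18L)$ for $b\ge1$.

The destination $A_b$ depends only on its copy's randomness and on $g_{b-2},g_{b-4},\dots$. It is thus independent of $(U_b,U_{b+1},S_b)$. Convexity and this independence give
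$$\mathbb E\sum_tf_t(a_t)\le\sum_{b=0}^n\mathbb EF_b(A_b),\qquad \mathbb EF_b(A_b)=18L\,\mathbb Eg_b(A_b)\quad(b\ge1).$$
Since $0\le F_0\le L$, inequality (7) yields
$$\mathbb E\operatorname{Regret}(T)\le L+36L\sqrt{Bn}\lesssim\sqrt{BTL}.$$

**Step 4: Movement and Tuning.** By Hölder's inequality, the movement in $W_b$ is at most
$$2^qL^{1-q}\int_0^1|\phi_b'|^q=2^qL^{1-q}\big(U_b(1-U_b)\big)^{1-q}\le\frac{4L^{1-q}}{U_b(1-U_b)} .$$
The right side has expectation $24L^{1-q}$. Hence
$$\mathbb E[\operatorname{Regret}(T)+\lambda\operatorname{Move}(T)]\lesssim\sqrt{BTL}+\lambda TL^{-q}.$$
Take $L=\lceil(\lambda^2T/B)^{1/(2q+1)}\rceil$ if this is at most $T$. Otherwise the claimed bound exceeds $T$, and never moving attains it. ∎
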